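# A sharp boundary of cooperation under second-order indirect reciprocity based on nested group reputations

Claude

*Autonomous unpublished manuscript*

## Abstract

In indirect reciprocity based on group reputation, players know their neighbors individually and know outsiders only through the reputation of their group. Human groups, however, are nested. I ask how far cooperation reaches when every group carries a single reputation within the next larger group. Each group has infinitely many subgroups, and a homogeneous population is called stable if no internally stable mutant group, at any level, earns more than the residents. For binary reputations, second-order norms, and any assessment error rate $0<\epsilon<1/2$, I determine all stable cooperation probabilities for any number of levels. I do so when every round is assessed (for generic parameters) and when players share a public cue and norms may exempt rounds from assessment. In both cases, cooperation is complete up to errors below an explicit social distance and absent above it. Unless this distance is the largest one, all stable norms give the same cooperation probabilities, so ingroup favoritism can be unavoidable. With exemptions, errors compound across levels and, for small $\epsilon$, confine cooperation to about $\epsilon^{-1}\ln(1/\epsilon)$ levels under any pattern of contact. Finally, when error-free assessment is available, I obtain the largest stable amount of cooperation for general reputation systems.

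## 1. Introduction

People help strangers who cannot repay them. Indirect reciprocity explains this behavior by reputations: a donor who helps is judged to be good and is later helped by others (Ohtsuki and Iwasa, 2004; Nowak and Sigmund, 2005). Because nobody can keep track of everyone, Masuda (2012) let players know outsiders only by the reputation of their group. He tested action rules and social norms against single mutants and against mutant groups that themselves resist single mutants. An exhaustive search left 140 action–norm pairs, which yield full cooperation, partial ingroup favoritism, or perfect ingroup favoritism. All three outcomes are stable under the same condition. In that model, the norm decides how far cooperation reaches.

Later studies examined groups that disagree about reputations (Nakamura and Masuda, 2012; Kessinger et al., 2023) and the evolution of stereotyping itself (Stewart and Raihani, 2022; Kawakatsu et al., 2024). Schnell and Muthukrishna (2024) showed that local reputations can undermine global cooperation. These models place one layer of groups between the individual and the population.

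Many societies have several layers, and the unit with which a stranger is identified depends on how distant the stranger is (Evans-Pritchard, 1940). A neighbor is known by name, a person from the next village by that village, and a person from another tribe by that tribe. Every group then has two roles. It disciplines its own subgroups, and it may free ride on the group that contains it. Does cooperation fade gradually with social distance, or does it stop at a boundary? Is its reach still decided by the norm?

I answer these questions for an arbitrary number of levels. First, I classify the stable pairs in the direct extension of Masuda's model, for generic parameters; his 140 pairs are the two-level case. Second, I solve a model in which every gradual decline of cooperation is feasible, and show that only a step is stable. Third, I show that the main limit on cooperation persists for general reputation systems when error-free assessment is available. To my knowledge, nested group reputations have not been analyzed in this way. Related ideas from economics are credited in Sec. 4.2.

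## 2. Methods

### 2.1. Model

#### 2.1.1. Population structure and the donation game

A player is a 0-group. For $1\le k\le L$, a $k$-group consists of infinitely many $(k-1)$-groups, called its *subgroups*. The population is a single $L$-group. Two players are at *distance* $k$ if the smallest group containing both is a $k$-group.

In each round, a donor meets a random recipient, who is at distance $k$ with probability $r_k>0$. Write
$$R_k=r_1+\dots+r_k,\qquad Q_k=r_k+\dots+r_L,$$
so that $R_0=0$ and $R_L=1$. The donor either cooperates (C), paying $c>0$ to give the recipient $b>c$, or defects (D), which has no effect on payoffs. Every player takes the two roles equally often.

#### 2.1.2. Action rules and social norms

Each subgroup of a $k$-group has a *level-$k$ reputation*, good (G) or bad (B), on which the whole $k$-group agrees. In a round at distance $k$, the donor sees $k$ and the level-$k$ reputation $y$ of the subgroup containing the recipient. For each $i\le k$, the round may change the level-$i$ reputation of the donor's $(i-1)$-group. Every assessment is reversed with probability $\epsilon\in(0,1/2)$.

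**Rigid model.** The action rule $\sigma_k$ at distance $k$ is AllC, AllD, Disc (cooperate only with G), or AntiDisc (cooperate only with B). For $i\le k$, a subnorm $s_{ik}$ assigns the new level-$i$ reputation from the action and $y$. I write a subnorm as its four verdicts on (C, G), (D, G), (C, B), and (D, B), with $*$ for either verdict. Standing is GBGG, judging is GBBG, and shunning is GBBB. For $L=2$, this is the model of Masuda (2012), with $r_1=r^{\rm in}$ and $(s_{11},s_{12},s_{22})=(s_{\rm ii},s_{\rm io},s_{\rm oo})$.

**Flexible model.** Rigid action rules leave little room for gradual change, so I also consider a richer model. Each round comes with a public cue $\omega$, uniform on $[0,1]$ and irrelevant to payoffs. A *situation* is a triple $z=(k,y,\omega)$, and $Z_i$ is the set of situations with $k\ge i$.

- An action rule is a measurable set $A\subset Z_1$ of situations in which the donor cooperates.
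- A norm at level $i$ consists of a measurable set $E_i\subset Z_i$ of assessed situations and a measurable verdict on each action in each of them. Rounds outside $E_i$ leave the level-$i$ reputation unchanged.

Players can thus help in any fraction of the rounds at each distance. The rigid model is the case in which $E_i=Z_i$ and nothing depends on $\omega$.

#### 2.1.3. Mutant types

An *$m$-mutant* ($0\le m<L$) is an $m$-group whose members all adopt some action rule and some norms at levels $1,\dots,m$. It cannot change the higher norms, which are applied by outsiders. A 0-mutant is a single mutant. In each model, mutants have the same options as residents.

Following Masuda (2012), I disregard mutant groups that would be destroyed from within. Every 0-group is *viable*. A homogeneous $k$-group is *viable* if

1. its subgroups are viable, and
2. no viable $(k-1)$-mutant, put in place of one subgroup, earns more than the other subgroups.

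The population, or its action–norm pair, is *stable* if it is viable as an $L$-group. Ties are allowed; see Appendix A. I test a mutant group in the place that it occupies, whereas Masuda's scenario 2 tests it as a separate population.

### 2.2. Analysis methods

#### 2.2.1. Reputations in the equilibrium

Let $p_k$ be the probability that a level-$k$ reputation is G, and let $\mu$ be the resulting distribution of situations. For example, $\mu$ gives mass $r_kp_k$ to the situations $(k,{\rm G},\omega)$. Let $\Phi_k(a,z)\in\{\epsilon,1-\epsilon\}$ be the probability that action $a$ is assessed as G at level $k$.

The *outward rule* of a $(k-1)$-group is the part $A'$ of its action rule that lies in $Z_k$, and its *volume* is $\mu(A')$. The group has reputation G with probability
$$P_k(A')=\frac1{\mu(E_k)}\left[\int_{E_k\cap A'}\Phi_k({\rm C},z)\,d\mu+\int_{E_k\setminus A'}\Phi_k({\rm D},z)\,d\mu\right].\tag{1}$$
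If $\mu(E_k)=0$, set $P_k=1/2$. In either case, $\epsilon\le P_k\le1-\epsilon$.

The self-consistent equations $p_k=P_k(A\cap Z_k)$ are solved in the order $k=L,\dots,1$. If $\mu(E_k)>0$, then $\mu(E_k)(P_k-p_k)$ is a polynomial of degree at most two in $p_k$. It is positive on $(0,\epsilon)$ and negative on $(1-\epsilon,1)$. It therefore has exactly one root in $(0,1)$, which defines $p_k$.

Let $\zeta_y$ be the fraction of cues for which $(k,y,\omega)\in A$. A subgroup with outward rule $A'$ is helped from distance $k$ with frequency
$$H_k(A')=r_k\left[\zeta_{\rm G}P_k(A')+\zeta_{\rm B}(1-P_k(A'))\right].\tag{2}$$
Residents give and receive help at distance $k$ with the same frequency $u_k=H_k(A\cap Z_k)$. The cooperation probabilities $x_k=u_k/r_k$ form the *profile* of the population. With $T_k=u_k+\dots+u_L$, and $T_k=0$ for $k>L$, the resident payoff is
$$\pi=(b-c)T_1.\tag{3}$$

#### 2.2.2. Payoff to a mutant

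An $m$-mutant is a negligible part of its $(m+1)$-group. It therefore receives the same help from distances $m+2$ and above as the other subgroups, and this help can be omitted from comparisons. Suppose that its members help each other with total frequency $U$ and that its outward rule $A'$ has volume $t$. The remaining payoff is
$$\Pi=(b-c)U-ct+bH_{m+1}(A')=Y-bt+bH_{m+1}(A'),\tag{4}$$
where $Y=(b-c)(U+t)$ is the surplus created by a member's donations. A homogeneous group and its subgroups have the same $Y$. For residents, $Y=\pi$.

The viability of an $m$-group depends on the outside only through the restriction of $\mu$ to $Z_{m+1}$, which I call its *environment*. The inductive statements below hold in every environment.

## 3. Results

### 3.1. Stable action–norm pairs in the rigid model

Exchanging G and B at level $k$ within a $k$-group turns AntiDisc into Disc without changing payoffs. I therefore assume that no group uses AntiDisc internally.

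**Theorem 1.** *In the rigid model, assume that $(1-2\epsilon)br_k\neq cQ_k$ for all $k$. Let $K_{\rm r}$ be the largest integer in $\{0,\dots,L\}$ such that*
$$(1-2\epsilon)\,b\,r_k>c\,Q_k\qquad\text{for all }1\le k\le K_{\rm r}.\tag{5}$$
*A pair is stable if and only if it has the following form, where $J=K_{\rm r}$ if $K_{\rm r}<L$, and $J\in\{L-1,L\}$ if $K_{\rm r}=L$.*

- *$\sigma_k$ is Disc for $k\le J$ and AllD for $k>J$.*
- *For $i\le k\le J$, $s_{ik}$ is standing or judging. When $J=L$, $s_{LL}$ may also be shunning.*
- *For $i\le J<k$, $s_{ik}={*}{\rm G}{*}{\rm G}$.*
- *For $i>J$, $s_{ik}$ is arbitrary.*

*Then $x_k=1-\epsilon$ for $k\le J$ and $x_k=0$ for $k>J$, except that $x_L=1/2$ when $J=L$ and $s_{LL}$ is shunning. Every single mutant with a different action rule earns strictly less than the residents.*

*Proof.* Call an $m$-group *compliant* if, for each $i\le m$, it uses $\sigma_i={\rm Disc}$, and its level-$i$ subnorms assign G to every prescribed action and B to defection wherever cooperation is prescribed. Compliant groups exist for every outward rule.

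I claim that, for $m\le K_{\rm r}$, every viable $m$-group has $U\le(1-\epsilon)R_m$, and that the compliant groups are exactly the viable groups attaining this bound. The claim is trivial for $m=0$.

Assume the claim for $k-1$, where $k\le\min\{K_{\rm r}+1,L\}$. By Eq. (4), a $k$-group is viable if and only if its subgroups are compliant and their outward rule maximizes $bH_k(A')-c\mu(A')$. Here $H_k$ and $\mu$ are those of the $k$-group and are held fixed.

This function is additive over the classes $(j,y)$ with $j\ge k$, all of which have positive mass. By Eqs. (1) and (2), switching from D to C in one class changes it by the mass of that class times
$$e\,(1-2\epsilon)\,b\,r_k/Q_k-c.$$
Here $e=1$ if $\sigma_k={\rm Disc}$, $s_{kj}({\rm C},y)={\rm G}$, and $s_{kj}({\rm D},y)={\rm B}$. Otherwise $e\in\{0,-1\}$.

*Case $k\le K_{\rm r}$.* The unique maximizer cooperates exactly in the classes with $e=1$. A viable group therefore cannot have $\sigma_k={\rm AllC}$, so $x_k\le1-\epsilon$. Equality holds exactly when $\sigma_k={\rm Disc}$ and all prescribed actions are assigned G at level $k$. Together with the maximizing condition, this is compliance at level $k$. Conversely, compliance implies the maximizing condition. This proves the claim for $k$.

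*Case $k=K_{\rm r}+1$.* The unique maximizer is the empty rule. The viable $k$-groups are therefore exactly those composed of compliant $K_{\rm r}$-groups that help no outsider. All such groups have the same $U$ and the same outward rule, so they earn the same payoff in any host. By induction, the same description holds for all larger groups. This gives the stated form when $K_{\rm r}<L$.

If $K_{\rm r}=L$, stability means that the subgroups are compliant and that $\sigma_L$ cooperates exactly where $e=1$. Either $\sigma_L$ is AllD and $s_{LL}$ is arbitrary, or $\sigma_L$ is Disc and $s_{LL}$ is GBGG, GBBG, or GBBB. Under GBBB, $p_L=\epsilon+(1-2\epsilon)p_L$, so $p_L=1/2$.

Strictness follows from the uniqueness of the maximizer at $k=1$. ∎

When $K_{\rm r}=L$, the theorem lists $2^{L(L-1)/2}\,(3\cdot2^{L-1}+4^{L+1})$ pairs. For $L=2$, they are exactly the 140 pairs in Table 3 of Masuda (2012). His condition $br^{\rm in}>c$ is the first inequality in Eq. (5) in the limit $\epsilon\to0$. The last inequality is automatic in this limit because $Q_L=r_L$. The intermediate inequalities appear only with three or more levels.

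### 3.2. Stable profiles in the flexible model

Throughout this section, let
$$\eta=\frac{\epsilon}{1-2\epsilon},\qquad \kappa=\frac1{1+\eta}=\frac{1-2\epsilon}{1-\epsilon}.$$

#### 3.2.1. Incentives supplied by one level of reputation

**Lemma 1.** *In a homogeneous $k$-group, let $A$ be the outward rule of the subgroups. Let $q=\mu(A)$, $u=H_k(A)$, and $\Delta=H_k(A)-H_k(\emptyset)$.*

*(a) These quantities satisfy*
$$(1+\eta)\Delta\le u\le r_k-\eta\Delta.\tag{6}$$
*For each $\lambda\in[0,1]$, some $A'\subset A$ has $\mu(A')=\lambda q$ and $H_k(A')=u-(1-\lambda)\Delta$.*

*(b) Fix any outward rule of the $k$-group, with volume $t$, and any $u,\Delta\ge0$ satisfying Eq. (6). The behavior at distance $k$ and the level-$k$ norm can be chosen so that $q=u+t$ and*
$$H_k(A')=u-\Delta+\Delta\,\mu(A'\cap A)/q\qquad\text{for all }A'.\tag{7}$$
*The last term is read as zero if $q=0$.*

*Proof.* (a) Both weights in Eq. (2) lie in $[\epsilon,1-\epsilon]$. Hence
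$$H_k(\emptyset)\ge\frac{\epsilon}{1-\epsilon}H_k(A),\qquad r_k-H_k(A)\ge\frac{\epsilon}{1-\epsilon}\,[r_k-H_k(\emptyset)].$$
These inequalities rearrange to Eq. (6). Moreover, $H_k(A')-H_k(\emptyset)$ is the integral over $A'$ of a function with finitely many values. Because $\mu$ has no atoms, one can keep a fraction $\lambda$ of each level set of this function within $A$.

(b) Set
$$r_k\zeta_{\rm G}=u+\eta\Delta,\qquad r_k\zeta_{\rm B}=u-(1+\eta)\Delta.$$
By Eq. (6), $0\le\zeta_{\rm B}\le\zeta_{\rm G}\le1$. Let $A$ consist of the given outward rule and the situations $(k,y,\omega)$ with $\omega<\zeta_y$. Let $E_k=A$, and assign G to C and B to D.

If $u+t=0$, then $H_k=0$. Otherwise $p_k=1-\epsilon$, and the help given at distance $k$ equals $u$ because $(1-\epsilon)\eta=\epsilon(1+\eta)$. Thus $q=u+t$ and $P_k(A')=\epsilon+(1-2\epsilon)\mu(A'\cap A)/q$. Substitution in Eq. (2) gives Eq. (7). ∎

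By part (b), a profile can be protected against single mutants whenever Eq. (6) holds at level 1 with $\Delta=cT_1/b$. This condition involves $x_2,\dots,x_L$ only through $T_1$. Single mutants therefore permit cooperation that declines smoothly with distance, or even rises beyond distance 2.

#### 3.2.2. Stability against invasion by mutants of all levels

Define an effective cost $c_k$ and an effective surplus $v_k$ by
$$\frac b{c_k}-1=\kappa^k\left(\frac bc-1\right),\qquad v_k=b-c_k.\tag{8}$$
Let $\theta_k=(1-\epsilon)b/c_k$ if this number is at least 1, and let $\theta_k=0$ otherwise. Put
$$S_k=\sum_{j=1}^kv_jr_j,\qquad M_k=\min_{1\le i\le k}\,(S_{i-1}+\theta_iv_ir_i),\qquad f_k=\min\{S_k,M_k\},\tag{9}$$
with $S_0=f_0=0$ and $M_0=\infty$. The terms of $M_L$ with $i>k$ are at least $S_k$, so $f_k=\min\{S_k,f_L\}$.

**Theorem 2.** *In the flexible model with $0<\epsilon<1/2$, a profile belongs to some stable population if and only if*
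$$T_k=\frac{\pi-f_{k-1}}{v_{k-1}}\quad(1\le k\le L)\qquad\text{for some }\pi\in[f_{L-1},f_L].\tag{10}$$
*Let $K_{\rm f}$ be the least $k\ge0$ with $f_k=f_L$. Every stable population has*
$$x_k\ge1-\epsilon\quad(k<K_{\rm f}),\qquad x_k=0\quad(k>K_{\rm f}).$$
*If $K_{\rm f}<L$, all stable populations have the same profile.*

The proof determines, level by level, the best that a viable group can do. Define
$$\tau_m=(M_m-f_m)/v_m,\qquad F_m(t)=\min\{f_m+v_mt,\ M_m\}.$$

**Lemma 2.** *The following statements hold for $0\le k\le L$, with (c) restricted to $k\ge1$.*

*(a) A viable $k$-group with outward volume $t$ has $Y\le F_k(t)$.*

*(b) For every outward rule with volume $t\le\tau_k$, some viable $k$-group has that rule and $Y=f_k+v_kt$.*

*(c) Fix an outward rule with volume $t$ and a number $q\ge0$, and let $g=v_{k-1}q-v_kt$. A viable $k$-group with this rule, whose subgroups have outward volume $q$, exists if and only if*
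$$q\le\tau_{k-1},\qquad 0\le g\le v_kr_k,\qquad v_{k-1}q\le\theta_kg.\tag{11}$$
*Every such group has $Y=f_{k-1}+v_{k-1}q$.*

For the group in (b), the term $Y-bt$ in Eq. (4) equals $f_k-c_kt$. Thus $f_k$ is the best payoff of a viable $k$-group in isolation, and $c_k$ is what one outward donation costs such a group. The group can supply outward help at this cost up to the volume $\tau_k$.

*Proof.* For $k=0$, $Y=v_0t$ and $\tau_0=\infty$, so (a) and (b) hold. Assume (a) and (b) at level $k-1$.

*Step 1: a change of variables.* Let $u=q-t$ and $\Delta_0=c_{k-1}q/b$. I show that Eq. (6) with $\Delta=\Delta_0$ is equivalent to the last two conditions in Eq. (11).

Equation (8) gives
$$v_{k-1}=v_k(1+\eta c_{k-1}/b),\qquad v_kc_{k-1}=\kappa\,v_{k-1}c_k.$$
The first identity yields $g=v_k(u+\eta\Delta_0)$. Equation (6) therefore reads $v_k(1+2\eta)\Delta_0\le g\le v_kr_k$. By the second identity and $(1+2\eta)\kappa=1/(1-\epsilon)$, this is
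$$\frac{c_k}{(1-\epsilon)b}\,v_{k-1}q\le g\le v_kr_k.$$
If $\theta_k\ge1$, the equivalence follows. If $\theta_k=0$, both sets of conditions hold exactly when $q=t=0$, because $g=v_{k-1}q-v_kt$.

*Step 2: necessity in (c).* Take a viable $k$-group, with $u$ and $\Delta$ as in Lemma 1. Its subgroups earn $\Pi=Y-bq+bu$. Compare them with two viable mutants supplied by (b).

The first mutant helps no outsider and earns $f_{k-1}+b(u-\Delta)$. Hence
$$Y\ge f_{k-1}+b(q-\Delta).\tag{12}$$

The second mutant keeps the resident outward rule if $q\le\tau_{k-1}$. Otherwise it uses the rule in Lemma 1(a) with $\lambda=\tau_{k-1}/q$. In either case, its surplus is $F_{k-1}(q)$. In the latter case, its outward volume falls by $q-\tau_{k-1}$. The help it receives falls by $(1-\lambda)\Delta$, which is at most $\kappa(q-\tau_{k-1})$ because $\Delta\le\kappa u\le\kappa q$. Hence
$$Y\ge F_{k-1}(q)+b(1-\kappa)\max\{q-\tau_{k-1},0\}.\tag{13}$$

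The subgroups are viable, so $Y\le F_{k-1}(q)$. Since $\kappa<1$, Eq. (13) forces $q\le\tau_{k-1}$ and $Y=f_{k-1}+v_{k-1}q$. Equation (12) then gives $\Delta\ge\Delta_0$. Equation (6) remains true when $\Delta$ is lowered to $\Delta_0$, and Step 1 gives Eq. (11).

*Step 3: sufficiency in (c).* Assume Eq. (11). By Step 1, Lemma 1(b) applies with $u=q-t$ and $\Delta=\Delta_0$. Since $q\le\tau_{k-1}$, the subgroups can be chosen viable with $Y=f_{k-1}+v_{k-1}q$. By Eqs. (4) and (7), and by (a) at level $k-1$, a viable mutant with outward volume $q'$ earns at most
$$f_{k-1}+v_{k-1}q'-bq'+b(u-\Delta_0)+c_{k-1}q'=f_{k-1}+b(u-\Delta_0).$$
The resident subgroups earn exactly this amount, so the $k$-group is viable.

*Step 4: (a) at level $k$.* By (c), a viable $k$-group satisfies
$$Y\le f_{k-1}+v_{k-1}\tau_{k-1}=M_{k-1},\qquad Y\le S_{k-1}+\theta_kv_kr_k,$$
and
$$Y=f_{k-1}+g+v_kt\le S_k+v_kt.$$
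Together these give $Y\le F_k(t)$.

*Step 5: (b) at level $k$.* Let $t\le\tau_k$, and choose $q$ so that $g=f_k-f_{k-1}$. This value lies in $[0,v_kr_k]$ because $f_j=\min\{S_j,f_L\}$. Then
$$f_{k-1}+v_{k-1}q=f_k+v_kt\le M_k\le M_{k-1},$$
so $q\le\tau_{k-1}$. It remains to check that $v_{k-1}q\le\theta_kg$.

- If $f_k=S_k$, then $f_{k-1}=S_{k-1}$ and $g=v_kr_k$. Hence $v_{k-1}q\le M_k-S_{k-1}\le\theta_kg$.
- If $f_k<S_k$, then $t=\tau_k=0$ and $v_{k-1}q=g$. The inequality is clear when $\theta_k\ge1$. When $\theta_k=0$, Eq. (9) gives $f_k=f_{k-1}$, so $g=0$.

Part (c) now supplies the required group. ∎

*Proof of Theorem 2.* In a stable population, the resident groups of all levels are viable and have $Y=\pi$. Lemma 2(c) gives $\pi=f_{k-1}+v_{k-1}T_k$ for every $k$. In particular, $\pi\ge f_{L-1}$. Lemma 2(a) with $k=L$ and $t=0$ gives $\pi\le f_L$.

Conversely, Step 5 shows that Eq. (11) holds for $k=L$, $t=0$, and $q=(f_L-f_{L-1})/v_{L-1}$. With $t=0$, it also holds for every smaller $q\ge0$. Hence every $\pi\in[f_{L-1},f_L]$ occurs in a stable population.

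If $k<K_{\rm f}$, then $f_k=S_k$ and $f_{k-1}=S_{k-1}$. Equation (10) gives $g=v_kr_k$ at level $k$, that is, $u_k+\eta\Delta_0=r_k$. Since $\Delta_0\le\kappa u_k$, it follows that $u_k\ge(1-\epsilon)r_k$.

If $K_{\rm f}<L$, then $f_{K_{\rm f}}=f_{L-1}=f_L$. Thus $\pi$ is unique and $T_{K_{\rm f}+1}=0$. ∎

#### 3.2.3. Location of the boundary

As $\epsilon\to0$ with the other parameters fixed, $f_k\to(b-c)\min\{R_k,W\}$, where
$$W=\min\left\{1,\ \min_{1\le k\le L}\left(R_{k-1}+\frac bc\,r_k\right)\right\}.\tag{14}$$
If $W\le R_{L-1}$, the limiting profile has a simple description: players help in the fraction $W$ of rounds in which the recipient is socially closest, and in no others. The reason is that help at distance $k$ is the only reward that a $(k-1)$-group can lose. It is worth at most $br_k$, and it must pay for donations at all distances from $k$ upward. Table 1 gives examples.

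**Table 1.** Stable profiles for $L=5$, $b/c=3$, and $\epsilon\to0$.

| $(r_1,\dots,r_5)$ | Rigid model | Flexible model |
|---|---|---|
| $(\frac12,\frac14,\frac18,\frac1{16},\frac1{16})$ | $(1,1,1,1,x_5)$, $x_5\in\{0,\frac12,1\}$ | $(1,1,1,1,x_5)$, $x_5\in[0,1]$ |
| $(0.5,0.05,0.05,0.2,0.2)$ | $(1,0,0,0,0)$ | $(1,1,1,\frac14,0)$ |
| $(0.2,0.2,0.2,0.2,0.2)$ | $(0,0,0,0,0)$ | $(1,1,1,0,0)$ |

Errors impose a second limit, which no pattern of contact removes.

**Corollary.** *In the flexible model, no stable population cooperates at distances above*
$$K_{\max}=\max\left\{0,\ \left\lfloor\frac{\ln\left[(b/c-1)(1-\epsilon)/\epsilon\right]}{\ln\left[(1-\epsilon)/(1-2\epsilon)\right]}\right\rfloor\right\}.$$
*For every $L\ge K_{\max}$, some contact probabilities give $K_{\rm f}=K_{\max}$. For fixed $b/c$, $K_{\max}\sim\epsilon^{-1}\ln(1/\epsilon)$ as $\epsilon\to0$.*

*Proof.* By Eq. (8), for $k\ge1$, $\theta_k\ge1$ exactly when $k\le K_{\max}$. If $L>K_{\max}$, the term $i=K_{\max}+1$ in Eq. (9) gives $f_L\le S_{K_{\max}}$. Hence $K_{\rm f}\le K_{\max}$.

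For attainment, take $r_k\propto\rho^k$. Since $\theta_i>1$ for $i<K_{\max}$, every term of $M_L$ is at least $S_{K_{\max}}$ when $\rho$ is small. Then $f_L\ge S_{K_{\max}}$, so $K_{\rm f}=K_{\max}$. The asymptotic form follows by expanding the logarithms. ∎

Flexibility can therefore shorten the reach of cooperation as well as extend it. Take $b/c=2$, $\epsilon=0.2$, and $r_k\propto10^{-k}$. The rigid model has $K_{\rm r}=L$ for every $L$, whereas $K_{\max}=4$. A flexible group that abandons its outside obligations can soften its internal sanctions, and so loses less to mistaken ones.

### 3.3. When observers use more general reputation systems

The quantity $W$ does not depend on binary reputations or second-order norms. Consider any model on the same population in which long-run frequencies of help are defined, with viability as in Sec. 2.1.3. Reputations may have any number of values and any memory, and outsiders may observe a group's internal rounds. I assume the following.

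- **(A1)** In a homogeneous $k$-group, the help received at distance $k$ equals the help given at that distance.
- **(A2)** An $m$-mutant receives the same help from distances $m+2$ and above as the group that it replaces.
- **(A3)** For any $u_k\in(0,r_k]$, $k\le m$, an $m$-group can adopt the following arrangement. Its members refuse all outsiders and make prescribed donations with frequency $u_k$ at each distance $k\le m$. Any $(k-1)$-group within it that makes a fraction $\varphi$ of its prescribed outward donations is helped from distance $k$ with frequency $\varphi u_k$.

Assumption (A3) says that the construction of Lemma 1(b) is available without errors, with $\Delta=u$.

**Theorem 3.** *Assume (A1)–(A3), and let $K_0$ be the least $k$ with $R_k\ge W$. The largest value of $T_1$ among stable populations is $W$. If $K_0<L$, every stable population has $T_1=W$ and gives no help at distances above $K_0+1$. In particular, full cooperation can be stable if and only if $br_k\ge cQ_k$ for all $k$.*

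*Proof.* For $m\le K_0$, let $X_m$ be the $m$-group in (A3) with $u_k=\min\{R_k,W\}-R_{k-1}$. The group $X_0$ is a defector.

In $X_m$, one has $bu_k\ge cT_k$ for all $k\le m$. For $k=m$, this holds because $T_m=u_m$. For $k<m$, it holds because $u_k=r_k$ and $T_k\le W-R_{k-1}\le br_k/c$. Apart from the help covered by (A2), any $(k-1)$-mutant in $X_m$ earns at most
$$(b-c)R_{k-1}+\varphi\,(bu_k-cT_k).$$
The residents of $X_m$ earn this amount with $\varphi=1$. Hence $X_m$ is viable.

Now take any viable $n$-group with $n\ge K_0$, and let $u_k$ and $T_k$ describe the help given by its members. For $m\le K_0$ with $m<n$, the mutant $X_m$ must not gain. By (A1) and (A2),
$$b(u_1+\dots+u_{m+1})-cT_1\ge(b-c)\min\{R_m,W\}.\tag{15}$$
If $W<1$, then $W=R_{i-1}+br_i/c$ for some $i$, and $i<K_0$ because $R_i<W$. Equation (15) with $m=i-1$ gives
$$cT_1\le bR_i-(b-c)R_{i-1}=cW.$$
Thus $T_1\le W$, which is also trivially true when $W=1$.

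If $n>K_0$, Eq. (15) with $m=K_0$ gives
$$b(T_1-T_{K_0+2})\ge cT_1+(b-c)W\ge bT_1.$$
Hence $T_{K_0+2}=0$ and $T_1=W$. Taking $n=L$ proves the necessary conditions.

Finally, a population composed of copies of $X_{K_0}$ earns $(b-c)W$. A viable $n$-mutant with $n\ge K_0$ receives no outside help and has $T_1\le W$, so it earns no more. This population is therefore stable. The last statement of the theorem restates $W=1$. ∎

The distance $K_0+1$ can be reached. Let $b/c=2$ and $(r_1,r_2,r_3)=(\frac14,\frac12,\frac14)$, so that $W=\frac12$ and $K_0=2$. Apply (A3) to the whole population with $(u_1,u_2,u_3)=(\frac14,\frac18,\frac18)$. Mutants of levels 0 and 1 do not gain, because $u_1=r_1$ and $bu_k=cT_k$ for $k=1,2$. A viable 2-mutant has $T_1\le W$ and receives from outside no more help than it gives there, so it does not gain either. The stable profile is $(1,\frac14,\frac12)$. The exact step in Theorem 2 therefore requires $\epsilon>0$, although the error may be arbitrarily small.

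## 4. Discussion

### 4.1. Summary of the results

With noisy binary reputations and second-order norms, stable cooperation has a boundary, and at most one distance shows cooperation strictly between 0 and $1-\epsilon$. The boundary is determined by $b/c$, the error rate, and the contact probabilities. Norms can select among different profiles only when cooperation can reach the outermost level. The whole population faces no rival of its own size, whereas every smaller group can be displaced by a better organized one. The variety of outcomes found by Masuda (2012) is thus a property of the top level of a hierarchy.

The analysis is static and does not describe how these states emerge. It assumes infinitely many subgroups at each level, homogeneous residents and mutants, and agreement about reputations within each group. Theorem 3 requires error-free assessment to be available. I have not determined the stable profiles for noisy norms of higher order.

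### 4.2. Relationship to previous models

The idea that a group polices its members to protect its standing with outsiders appears in Fearon and Laitin (1996) and Greif (2002). Levine and Modica (2016) studied the cost of such internal discipline. Equation (6) is a likelihood-ratio bound of the kind familiar from repeated games with imperfect monitoring (Abreu et al., 1991). Equation (8) shows how the resulting loss compounds when the disciplined unit is itself a group.

The requirement that deviating groups be stable themselves follows the logic of coalition-proofness (Bernheim et al., 1987). Genicot and Ray (2003) used it to bound the size of risk-sharing groups. Here it determines the entire profile of cooperation across distances.

Nested structures have been studied in collective action (Bendor and Mookherjee, 1987; Glance and Huberman, 1993). Cutoff distances for cooperation arise in Dixit (2003) and Tabellini (2008), where gains from trade or moral concern vary with distance. In the present model, $b$ and $c$ are the same at all distances, and mutant groups create the cutoff.

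### 4.3. Reduction of ingroup favoritism

With one layer of groups, using the same subnorm everywhere removes ingroup favoritism (Masuda, 2012). With nested groups, this remedy can fail. If $1\le K_{\rm r}<L$, every stable rigid norm is a double standard: $s_{11}$ judges defection according to the recipient's reputation, and $s_{1L}$ does not.

Nor is the condition $br_1>c$ sufficient for full cooperation. It holds in the second row of Table 1, where no reputation system covered by Theorem 3 sustains cooperation in more than 65% of rounds.

Equation (14) suggests a different remedy. When $W<1$, cooperation is limited by a distance at which contact is scarce. Moving a unit of contact from that distance to more remote strangers lowers $W$ by $b/c$ units. If that distance is the only bottleneck, a small move in the opposite direction raises $W$. Cooperation with remote strangers may thus require more contact with neighboring groups.

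## Appendix A: The role of ties in the flexible model

The stable pairs constructed for Theorem 2 use the mildest sufficient sanctions, so some mutants tie with the residents. The profiles do not depend on these ties. Call a pair *$\delta$-stable* if no viable mutant of any level gains more than $\delta$. For a mutant group, $\delta$ can be read as a small cost of organizing.

**Proposition.** *In the flexible model, the following statements hold.*

*(a) Every limit point of profiles of $\delta$-stable pairs, as $\delta\to0$, satisfies Eq. (10).*

*(b) Suppose that $b>(1+\eta)c$. For every $\delta>0$, each profile in Eq. (10) is a limit of profiles of $\delta$-stable pairs at which every single mutant that deviates with positive probability earns strictly less than the residents.*

*Proof.* (a) At each level $k$, a $\delta$-stable pair satisfies Eq. (6). It also satisfies Eqs. (12) and (13) up to $\delta$, with $Y=\pi$ and $q=T_k$, because these inequalities used only comparisons with viable mutants. The values of $\Delta$ are bounded. Along a subsequence they converge, and all three inequalities hold exactly in the limit.

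Equation (3) gives $\pi=F_0(T_1)$. If $\pi\le F_{k-1}(T_k)$, the algebra in Steps 2 and 4 gives $\pi=f_{k-1}+v_{k-1}T_k$ and $\pi\le F_k(T_{k+1})$. Induction yields Eq. (10).

(b) A stable profile satisfies Eq. (6) at every level with $\Delta_k=c_{k-1}T_k/b$. So does a profile with small $u_1>0$ and no other help. For the latter, both inequalities are strict at level 1 because $b>(1+\eta)c$.

Mix the two profiles with weights $1-\lambda$ and $\lambda>0$. The inequalities are linear, so they still hold, strictly at level 1. Increase $\Delta_1$ slightly, and apply Lemma 1(b) at levels $L,\dots,1$. Now $b\Delta_1/T_1>c$. By Eqs. (4) and (7), a single mutant strictly loses by omitting prescribed donations or adding others.

For $m\ge1$, the calculation in Step 3 shows that a viable $m$-mutant gains at most $f_m+v_mT_{m+1}-\pi$, evaluated at the mixed profile. By Eq. (10), this bound tends to zero as $\lambda\to0$. ∎
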